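# Overfitting at Typical Sample Sizes: A Sharp Logarithmic Law for Gradient Descent on Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

How long can gradient descent train when the problem is not tuned to the exact number of observations? For convex, 1-Lipschitz losses on the unit ball and a prescribed sample size $n$, the stability bound $q/n$ in the cumulative step size $q$ is known to be attained. We show that no instance attains it on many consecutive sample sizes once $q\ge n$. Averaged over $W\le n$ consecutive sizes starting at $n$, the worst-case expected excess risk is
$$\Theta\Big(\min\Big\{1,\ \frac1q+\min\Big\{\frac qn,\ \frac1{\log(e+n\sqrt W/q)}\Big\}\Big\}\Big).$$
The upper bound holds in every dimension. It covers constrained gradient flow without smoothness, and projected gradient descent with step at most $1/L$, uniformly over the smoothness $L\ge1$. The matching instances are high-dimensional, require only that $L\gtrsim n^{3/2}$ be allowed, and attain the bound at every size in the window. Consequently, on any fixed instance, gradient flow with a nondecreasing schedule $1\ll q_m\ll m^{3/2}$ is consistent along a density-one set of sample sizes $m$. The slow rate separates early stopping from regularization. For $q_m=m^\alpha$ with $1<\alpha<3/2$, one infinite-dimensional instance gives the flow risk $\Omega(\log^{-3}m)$ at every $m$, while ridge with penalty $1/q_m$ has polynomially small risk on average over $m$.

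## 1 Introduction

A learning problem is normally fixed before anyone knows how many observations will be collected. Lower bounds usually reverse this order and choose the problem after the sample size. The distinction matters for training time. Algorithmic stability bounds the cost of training to time $q$ on $n$ observations by $O(q/n)$ (Hardt et al., 2016; Bassily et al., 2020). Anonymous (2027) determined when this cost is real. For unit-smooth convex losses, constant risk first appears at $q\asymp n^{3/2}$. For smoothness $L\ge n$, it appears at $q\asymp n$. At a prescribed sample size, the longer horizon is therefore a benefit of smoothness.

Is smoothness needed at a typical sample size? The high-curvature instance of Anonymous (2027) is built from subsets of exactly $n$ labels. We ask whether any instance can overfit as quickly across a range of sample sizes, and show that none can. On a window of $W$ consecutive sizes, constant average risk from overfitting requires $q\gtrsim n\sqrt W$. With $W=n$, the horizon $n^{3/2}$ holds for all convex Lipschitz losses, whatever their curvature.

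What happens before that horizon? Previous bounds in this setting are powers of $q$ and $n$, but the answer here is logarithmic. For $W=n$ and $q=n^\alpha$ with $1<\alpha<3/2$, the worst-case risk is $\Theta(1/\log n)$. A gradient flow can locate its own sample size at successively finer resolutions. It must cross $\log(n\sqrt W/q)$ scales to do so, and the largest signal it can carry across them is the reciprocal of their number. Our contributions are the following.

- **An upper bound free of curvature and dimension.** Theorem 2.1 bounds the window-averaged risk of constrained flow and of projected gradient descent with step at most $1/L$. For $n\ll q\ll n\sqrt W$, earlier dimension-free bounds are vacuous when $L\ge n$.
- **Matching trajectories throughout the window.** Theorem 2.4 constructs one smooth, high-dimensional instance that attains the law at every size in the window.
- **Learning curves of a fixed instance.** Theorem 3.2 gives consistency of the flow at almost all sample sizes below the horizon $m^{3/2}$. It also separates the flow from ridge regularization of matched strength.

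## 2 Convex losses: the sharp window–time law

### 2.1 Learning setup and outputs

Let $\mathbb B$ be the closed unit ball of a separable Hilbert space. An *instance* consists of a data distribution and a jointly measurable loss $f(w,z)$ that is globally convex and 1-Lipschitz in $w$. We may subtract $f(0,z)$, which changes no excess risk. For i.i.d. $Z_1,Z_2,\dots$, put
$$F_m=\frac1m\sum_{i\le m}f(\cdot,Z_i),\qquad F=\mathbb Ef(\cdot,Z),\qquad F^*=\min_{\mathbb B}F.$$
We study two learners, both started at zero.

*Constrained flow* solves $\dot x+\partial F_m(x)+N_{\mathbb B}(x)\ni0$ on $[0,q]$, where $N_{\mathbb B}$ is the normal cone. It needs no smoothness.

*Projected gradient descent* (PGD) applies to $L$-smooth losses, $L\ge1$. It runs $w_i=\Pi_{\mathbb B}(w_{i-1}-\eta\nabla F_m(w_{i-1}))$ for $T$ steps with $0<\eta\le1/L$, and $q=\eta T$.

The output $\widehat w_m$ is either the last point or the full average, $q^{-1}\int_0^qx\,dt$ or $T^{-1}\sum_{i=1}^Tw_i$. Its risk is $R_m(q)=\mathbb E[F(\widehat w_m)-F^*]$. For integers $1\le W\le n$, define
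$$I=\{n,\dots,n+W-1\},\qquad \overline R(q)=\frac1W\sum_{m\in I}R_m(q),$$
$$Q=n\sqrt W,\qquad \psi(q)=\min\Big\{\frac qn,\ \frac1{\log(e+Q/q)}\Big\}.$$
The letters $c,C$ denote positive universal constants.

### 2.2 The complete window–time law

**Theorem 2.1** (Window–time law). *Let $1\le W\le n$ and $q>0$. The following hold for both learners and both outputs.*

*(a) Every instance satisfies $\overline R(q)\le C\min\{1,q^{-1}+\psi(q)\}$.*

*(b) For every $L\ge Cn^{3/2}$, some finite-dimensional $L$-smooth instance satisfies $R_m(q)\ge c\min\{1,q^{-1}+\psi(q)\}$ for every $m\in I$.*

*Remark 2.2.* **Overfitting time.** The worst-case averaged risk tends to zero exactly when $q\to\infty$ and $q=o(n\sqrt W)$. At $W=1$ the theorem recovers the rate $\min\{1,q^{-1}+q/n\}$. At $W=n$, the risk follows that rate until $q\asymp n/\log n$, and then stays of order $1/\log n$ up to any fixed power of $n$ below $3/2$. The quantity $\overline R$ is also the risk of a learner that receives $n+W-1$ observations and discards a uniformly random number of them, fewer than $W$. This modification delays worst-case overfitting by a factor $\sqrt W$.

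*Remark 2.3.* **Why the rate is logarithmic.** Let $X_m$ be the flow on the first $m$ observations. A run on a larger sample fits those $m$ observations as well as it fits its own sample. It is therefore a good comparator for $X_m$, and $\mathbb E\langle\dot X_m,X_m-X_k\rangle$ has a small upper bound for $k>m$. Stability would also need the reverse comparison, which fails. What is left uncontrolled is skew-symmetric in $(m,k)$, and it transports dependence on $m$ from coarse scales to fine ones. Comparing $X_m$ with a slightly *later* point of $X_k$ yields a dissipation term that limits this transport (Lemma B.1). A separate time lag at each scale gives the sharp rate.

### 2.3 Matching overfitting trajectories

Part (b) follows from a construction with a free parameter $p$.

**Theorem 2.4** (One instance for the whole window). *Let $\sqrt n\le p\le\min\{q,Q\}$ and $L\ge C(1+p^2/q)/\psi(p)^2$. There is a finite-dimensional $L$-smooth instance such that, for both learners and both outputs,*
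$$R_m(q')\ge c\,\psi(p)\qquad\text{for all }m\in I\text{ and all horizons }q'\in[q,3q].$$

*Remark 2.5.* **How much curvature is needed.** Take $p=W=n$ and $q=n^\alpha$ with $1<\alpha<3/2$. The rate $1/\log n$ is then attained once $L\ge Cn^{2-\alpha}\log^2n$. This exponent cannot be lowered. For $L\ge\sqrt n$, the upper bound $O(q^{-1}+\sqrt{Lq}/n)$ of Anonymous (2027, Theorem 2.1) is polynomially small whenever $L\le n^{2-\alpha-\delta}$ for a fixed $\delta>0$.

## 3 Beyond one window: learning curves of a fixed instance

As a benchmark, let $R^{\rm ridge}_m(q)$ be the expected excess risk of $\arg\min_{\mathbb B}\{F_m(w)+\|w\|^2/(2q)\}$.

**Proposition 3.1.** *Every instance satisfies $W^{-1}\sum_{m\in I}R_m^{\rm ridge}(q)\le(2q)^{-1}+\sqrt{2q/Q}$.*

**Theorem 3.2** (Fixed-instance laws). *Let $R_m$ refer to the last point of constrained flow.*

*(a) Let $q_m\to\infty$ be nondecreasing with $q_m=o(m^{3/2})$. On every instance, $R_m(q_m)\to0$ along a set of integers of density one.*

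*(b) Fix $1<\alpha<3/2$. On every instance, for all $n\ge2$,*
$$\frac1n\sum_{m=n}^{2n-1}R_m(m^\alpha)\le\frac{C_\alpha}{\log n},\qquad \frac1n\sum_{m=n}^{2n-1}R^{\rm ridge}_m(m^\alpha)\le C\,n^{-(3-2\alpha)/8}.$$

*(c) For each such $\alpha$, one infinite-dimensional instance has $R_m(m^\alpha)\ge c/\log^3m$ for every $m\ge2$.*

## 4 Related Work

**Stability and generalization.** The bounds of Bousquet & Elisseeff (2002), Hardt et al. (2016) and Bassily et al. (2020) compare neighboring samples at one sample size. We compare a whole chain of nested samples. The symmetry we use is the one behind monotonicity of expected optimal values in stochastic programming (Mak et al., 1999). Lemma A.2 adapts the subsampling calculation that Soloff et al. (2024) use to prove stability of bagging.

**Overfitting of gradient methods.** Amir et al. (2021) and Livni (2024) obtain lower bounds from finite-step instability, which vanishes for flows. Burla & Livni (2026) prove an $\Omega(\min\{1,\sqrt{q/n^{3/2}}\})$ bound in linear dimension. The closest work is Anonymous (2027), which gives the sharp law in $(L,q)$ at a prescribed $n$. Our Lemma C.1 is a tensor version of its multiscale deleted-label features, and our smoothing step follows its comparison for inactive penalties. The population readout goes back to Shalev-Shwartz et al. (2010) and Feldman (2016). Prescribing trajectories through convex interpolation follows Taylor et al. (2017) and Livni (2024). Baillon (1978) exploited slowly rotating convex flows in Hilbert space for a different purpose.

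**Early stopping and regularization.** For least squares, Ali et al. (2019) bound the risk of gradient flow at time $q$ by $1.69$ times that of ridge with penalty $1/q$. Theorem 3.2 excludes even a polynomial comparison of this kind for convex Lipschitz losses. The time-regularity estimate inside Lemma B.1 is related to the error analysis of Nochetto et al. (2000).

## 5 Conclusion

For convex Lipschitz losses, overfitting at the classical time $q\asymp n$ is confined to exceptional sample sizes. At typical sizes, the horizon is $n^{3/2}$ for every curvature. With unrestricted curvature, the worst-case risk approaches that horizon logarithmically. Three questions remain. Our instances have at least exponential dimension. We do not determine the window law for every intermediate $L$. For a single instance across all sample sizes, Theorem 3.2 leaves a gap between $\log^{-1}$ and $\log^{-3}$.

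---

**Reading guide.** Appendix A collects shared estimates. Appendix B proves Theorem 2.1(a). Appendix C proves Theorems 2.4 and 2.1(b), and does not use Appendix B. Appendix D proves the results of Section 3.

## A Shared optimization and risk bounds

### A.1 Flows and projected steps

Let $\Phi$ be convex and 1-Lipschitz, with minimum $\Phi^*$ on $\mathbb B$. We use the following facts (Brézis, 1973, Theorems 3.1–3.2). From any point of $\mathbb B$, the constrained flow $x$ exists, is unique and is Lipschitz. Its right derivative $\dot x$ satisfies the inclusion at every time. The speed $\|\dot x\|$ is nonincreasing and right-continuous, and $\frac d{dt}\Phi(x)=-\|\dot x\|^2$ almost everywhere. Flows are limits of proximal iterations, hence measurable in the sample.

The inclusion gives
$$\langle\dot x,x-w\rangle\le\Phi(w)-\Phi(x)\qquad(w\in\mathbb B).\tag{A.1}$$
Integrating with $w$ a minimizer yields $\int_0^\infty(\Phi(x)-\Phi^*)\,dt\le2$. Fubini's theorem and monotonicity then give
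$$\int_0^\infty t\|\dot x\|^2dt\le2,\qquad \Phi(x(t))-\Phi^*\le\frac2t,\qquad\|\dot x(t)\|\le\frac2t.\tag{A.2}$$
For $L$-smooth $\Phi$ and $\eta\le1/L$, the PGD update is nonexpansive and satisfies the standard inequality
$$2\eta\,(\Phi(w_i)-\Phi(w))\le\|w_{i-1}-w\|^2-\|w_i-w\|^2\qquad(w\in\mathbb B).\tag{A.3}$$
Hence both outputs of PGD from zero have empirical error at most $1/(2q)$. Both flow outputs have empirical error at most $2/q$.

**Lemma A.1.** *If PGD and the flow start at the same point $y$, then $\|w_i-x(\eta i)\|^2\le2\eta(\Phi(y)-\Phi^*)$ for all $i$.*

*Proof.* Apply (A.3) with $w=x(\eta(i-1))$. Then integrate (A.1) over $[\eta(i-1),\eta i]$ with $w=w_i$. Together they show that the squared distance grows by at most $2\eta[\Phi(x(\eta(i-1)))-\Phi(x(\eta i))]$ in step $i$. These increments telescope. □

### A.2 Nested samples

If $y\in\mathbb B$ is a symmetric function of $Z_1,\dots,Z_k$, then $\mathbb Ef(y,Z_i)$ is the same for all $i\le k$. Therefore
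$$\mathbb EF_m(y)=\mathbb EF_k(y)\qquad(m\le k).\tag{A.4}$$
For $m<k$ we also have $\mathbb EF(\widehat w_m)=\mathbb Ef(\widehat w_m,Z_k)$ and $\mathbb E\min_{\mathbb B}F_k\le F^*$. Lipschitz continuity gives
$$R_m(q)\le 2/q+\mathbb E\|\widehat w_m-\widehat w_k\|\qquad(m<k).\tag{A.5}$$
This remains true for flows started at symmetric functions of their samples.

For $n\le m<k$, the function $F_k-F_m$ is $2(k-m)/n$-Lipschitz. The two runs therefore separate at rate at most $2(k-m)/n$ per unit time. For flows this follows by adding the two inequalities (A.1), and for PGD it follows from nonexpansiveness. Taking $k=m+1$ gives the classical bound
$$R_m(q)\le2/q+2q/n\qquad(m\ge n).\tag{A.6}$$

**Lemma A.2.** *Fix $\lambda\ge0$ and let $v_m=\mathbb E\min_{\mathbb B}(F_m+\frac\lambda2\|\cdot\|^2)$. For $m<k$, we have $v_k-v_m\le\sqrt{k-m}/m$.*

*Proof.* Fix $Z_1,\dots,Z_k$. Let $A$ be a uniform $m$-subset of $[k]$, and let $y_A$ minimize the regularized objective of that subsample. Put $y=\mathbb E_Ay_A$, $y_i=\mathbb E_A[y_A\mid i\in A]$ and $\pi=m/k$. Then $y_i-y=\pi^{-1}\mathbb E_A[(\mathbf 1_{i\in A}-\pi)y_A]$. The covariance matrix of the indicators has operator norm $\pi(1-\pi)k/(k-1)$. Since $\|y_A\|\le1$,
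$$\frac1k\sum_i\|y_i-y\|^2\le\frac{1-\pi}{\pi(k-1)}\le\frac{k-m}{m^2}.$$
Convexity gives $f(y,Z_i)\le\mathbb E_A[f(y_A,Z_i)\mid i\in A]+\|y_i-y\|$ and $\|y\|^2\le\mathbb E_A\|y_A\|^2$. Average over $i$ and then over the sample. □

## B Proof of the upper bound

Put $t_0=n/\sqrt W=Q/W$. In Sections B.1–B.3, $X_m(t)$ is the flow of $F_m$ for $m\in I$. Its initial point may be any symmetric function of $Z_1,\dots,Z_m$ with values in $\mathbb B$, subject to
$$\|X_m(0)-X_k(0)\|\le4|k-m|/\sqrt W.\tag{B.1}$$
Regard $X=(X_m)_{m\in I}$ and $V=\dot X$ as vectors with inner product $W^{-1}\sum_m\mathbb E\langle\cdot,\cdot\rangle$. Let $\sigma$ be the cyclic shift on $I$, so that $(\sigma^jX)_m=X_{m+j}$ with indices modulo $W$. It is an isometry.

### B.1 Comparison with a later point of a larger sample

**Lemma B.1.** *For $t>0$, $h\ge0$ and $0\le j<W$, the vectors at time $t$ satisfy*
$$\langle V,(1-\sigma^j)X\rangle+\frac h4\|(1-\sigma^j)V\|^2\le j\,b(t)+\Delta(t,h),$$
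*where*
$$b(t)=\frac1Q+\frac6{Wt},\qquad\Delta(t,h)=\int_t^{t+h}\big(\|V(t)\|^2-\|V(s)\|^2\big)\,ds.$$

*Proof.* Let $\mathcal E_m(t)=\mathbb EF_m(X_m(t))$, and let $k$ be the index of $(\sigma^jX)_m$. If $k\ge m$, then (A.1) and (A.4) give
$$\mathbb E\langle V_m(t),X_m(t)-X_k(t+h)\rangle\le\mathcal E_k(t+h)-\mathcal E_m(t).$$
Exactly $j$ indices $m$ have $k<m$. For these, the left side is at most $4/t$. The right side is at least $-2/t-\sqrt W/n$, by (A.2) and Lemma A.2 with $\lambda=0$. Average over $m$ and use the energy identity to obtain
$$\langle V(t),X(t)-\sigma^jX(t+h)\rangle\le jb(t)-\int_t^{t+h}\|V(s)\|^2ds.$$
Substitute $X(t+h)=X(t)+\int_t^{t+h}V(s)\,ds$ and complete the square:
$$\langle V,(1-\sigma^j)X\rangle+\frac12\int_t^{t+h}\|V(t)-\sigma^jV(s)\|^2ds\le jb(t)+\frac12\Delta(t,h).\tag{B.2}$$
The case $j=0$ says $\int_t^{t+h}\|V(t)-V(s)\|^2ds\le\Delta(t,h)$. Also,
$$\|(1-\sigma^j)V(t)\|^2\le2\|V(t)-\sigma^jV(s)\|^2+2\|V(t)-V(s)\|^2.$$
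The integral in (B.2) is therefore at least $\frac h2\|(1-\sigma^j)V(t)\|^2-\Delta(t,h)$, which proves the claim. □

For $i\ge0$, write $1-2^{-i}\sum_{j=1}^{2^i}\sigma^j=\mathsf P_i+\mathsf N_i$, with $\mathsf P_i$ symmetric and $\mathsf N_i$ skew-symmetric. The quantity
$$M_i=\langle X,\mathsf P_iX\rangle=2^{-i-1}\sum_{j=1}^{2^i}\|(1-\sigma^j)X\|^2$$
measures dependence on the sample size at scale $2^i$. For $2^i<W$, averaging Lemma B.1 over $j$ gives
$$M_i'+h\langle V,\mathsf P_iV\rangle+2\langle V,\mathsf N_iX\rangle\le2^{i+1}b(t)+2\Delta(t,h).\tag{B.3}$$

### B.2 Absorbing the skew-symmetric part

**Lemma B.2.** *For $H>0$, let $a_i=(H-i)_+$, $\mathsf P=\sum_ia_i\mathsf P_i$ and $\mathsf N=\sum_ia_i^2\mathsf N_i$. There is a universal $C_0\ge1$ with*
$$|\langle V,\mathsf NX\rangle|\le C_0\big(\|V\|\|X\|+\langle V,\mathsf PV\rangle^{1/2}\langle X,\mathsf PX\rangle^{1/2}\big).$$

*Proof.* The discrete Fourier transform diagonalizes all these operators. By Cauchy–Schwarz, it suffices to show $|\mathsf N(\omega)|\le C_0(1+\mathsf P(\omega))$ for their symbols. Both vanish at $\omega=0$.

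For $0<|\omega|\le\pi$, put $r=\log_2(2\pi/|\omega|)$ and $g_i=2^{-i}\sum_{j=1}^{2^i}e^{\mathrm ij\omega}$. Then $|\operatorname{Im}g_i|\le2^i|\omega|=2\pi2^{i-r}$, and summing the geometric series gives $|g_i|\le2^{r-i-1}$. Hence $|\mathsf N_i(\omega)|\le2\pi2^{-|i-r|}$. Moreover $\mathsf P_i(\omega)\ge0$ always, and $\mathsf P_i(\omega)\ge1/2$ for $i\ge r$.

With $y=(H-r)_+$ we have $a_i\le y+|i-r|$, so $|\mathsf N(\omega)|\le C(1+y^2)$. On the other hand, $\mathsf P(\omega)\ge\frac12\sum_{i\ge r}a_i\ge\frac14(y-1)_+^2$. □

### B.3 A potential over scales

**Proposition B.3.** *Under (B.1), the last points satisfy $\overline R(q)\le2/q+C/\log(Q/q)$ for $t_0\le q\le Q/4$.*

*Proof.* For $t\in[t_0,q]$, set
$$H(t)=\log_4(Q/t),\qquad a_i(t)=(H(t)-i)_+,\qquad\mathcal V(t)=H^{-3/2}\sum_ia_i^2M_i.$$
Here $H\ge1$ and $4^H\le W$. We show that $\mathcal V(q)\le CH(q)^{-1/2}$.

*Initial value.* By (B.1) and the separation rate in Section A.2, $\|X_m(t_0)-X_k(t_0)\|\le6|k-m|/\sqrt W$. Counting the $j$ wrapped indices separately gives $\|(1-\sigma^j)X(t_0)\|^2\le40j^2/W$. Thus $M_i(t_0)\le20\cdot4^{-a_i}$ whenever $a_i>0$, and $\mathcal V(t_0)\le CH(t_0)^{-3/2}$.

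*Differential inequality.* Let $\kappa=1/\log4$. Since $tH'=-\kappa$ and $a_i\le H$,
$$\big(a_i^2H^{-3/2}\big)'\le-\frac{\kappa}{2t}\,a_iH^{-3/2}.$$
For each $i<H$, apply (B.3) with the lag $h_i=\Gamma t/a_i$, where $\Gamma=2C_0^2/\kappa$. Multiply by $a_i^2$ and sum. For almost every $t$,
$$H^{3/2}\mathcal V'\le-\frac\kappa{2t}\langle X,\mathsf PX\rangle-\Gamma t\langle V,\mathsf PV\rangle-2\langle V,\mathsf NX\rangle+2b\sum_i2^ia_i^2+2\sum_{i<H}a_i^2\Delta(t,h_i).$$
By Lemma B.2 and the choice of $\Gamma$, the first three terms total at most $2C_0\|V\|\|X\|\le4C_0/t$. The fourth is at most $C2^Hb=C\sqrt{Q/t}\,b\le C/t$. Therefore
$$\mathcal V'\le\frac C{tH^{3/2}}+2H^{-3/2}\sum_{i<H}a_i^2\Delta(t,h_i).\tag{B.4}$$
The first term integrates over $[t_0,q]$ to at most $CH(q)^{-1/2}$.

*Cost of the lags.* The function $\|V(t)\|^2$ is right-continuous and decreases to zero, so it equals $\nu((t,\infty))$ for a measure $\nu$. By (A.2), $\int\tau^2d\nu(\tau)\le4$. Also,
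$$\Delta(t,h)=\int_{\tau>t}(t+h-\tau)_+\,d\nu(\tau).$$
It therefore suffices to show, for each $\tau>t_0$, that
$$\int_{t_0}^{\min\{q,\tau\}}H^{-3/2}\sum_{i<H}a_i^2\Big(t+\frac{\Gamma t}{a_i}-\tau\Big)_+dt\le C\tau^2H(q)^{-1/2}.\tag{B.5}$$
A summand vanishes unless $a_i\le u:=\min\{H,\Gamma t/(\tau-t)\}$, and it is at most $\Gamma ta_i$. The positive $a_i$ are spaced one apart, so the sum is at most $\Gamma t\,u(u+1)$.

For $t\le\tau/2$ we have $u\le\Gamma$, and this range contributes at most $C\tau^2H(q)^{-3/2}$. For $t>\tau/2$ we have $u\ge1$ and $H(t)\in[H_*,2H_*]$, where $H_*=H(\min\{q,\tau\})\ge H(q)$. This range contributes at most
$$C\tau H_*^{-3/2}\int_0^\infty\min\{H_*,\tau/y\}^2\,dy=2C\tau^2H_*^{-1/2}.$$
This proves (B.5). Integrating (B.4) now gives $\mathcal V(q)\le CH(q)^{-1/2}$.

*Conversion to risk.* At time $q$ we have $\sum_ia_i^2M_i\le CH$, while $\sum_ia_i^2\ge H^3/3$. Some $i<H$ therefore has $M_i\le C/H^2$. Hence some $1\le j\le2^H$ has $\|(1-\sigma^j)X\|\le C/H$. Apply (A.5) with $k=m+j$ when $m+j\in I$, and use $R_m\le2$ for the other $j$ indices. Since $j/W\le2^{-H}$, we obtain $\overline R(q)\le2/q+C/H$. □

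### B.4 Proof of Theorem 2.1(a)

Risk never exceeds 2. Consider first the last point. In view of (A.6), it suffices to prove
$$\overline R(q)\le C/q+C/\log(e+Q/q).\tag{B.6}$$
This is trivial for $q\ge Q/4$. For $q\le3t_0$ it follows from (A.6), because $q/n\le\sqrt{3q/Q}$. In the remaining range, Proposition B.3 covers the flow.

For PGD in that range, let $T_0=\lceil t_0/\eta\rceil$. Since $\eta\le1\le\sqrt n\le t_0$, we have $T_0\ge\sqrt n$ and $\eta T_0\le2t_0$. Start each flow $X_m$ at the corresponding iterate $w_{T_0}$. The separation rate gives (B.1). By Lemma A.1,
$$\|w_T-X_m(q-\eta T_0)\|^2\le1/T_0\le n^{-1/2}.$$
Apply Proposition B.3 at the time $q-\eta T_0\ge\max\{t_0,q/3\}$. The extra error $n^{-1/4}$ is absorbed in (B.6), because $Q/q\le n$.

For the average, convexity and monotonicity of $\psi$ give $\overline R(q)\le C\log(e+q)/q+C\psi(q)$. If $q\ge\sqrt n$, this implies (B.6), and (A.6) completes the bound. If $q<\sqrt n$, then (A.6) alone gives $4/q$. □

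## C Matching lower bounds

We prescribe one path for each training set, prove that convex losses generate all these paths, and compare the actual learner with them.

Data are uniform on $[M]$ with $M=8n^2$. The letters $S,U$ denote subsets of $[M]$ whose sizes lie in $I$. For an ordered pair $(S,U)$, write
$$j=|U|-|S|,\qquad d=|S\triangle U|,\qquad a=|S\setminus U|=(d-j)/2.$$
Note that $|j|\le\min\{d,W\}$.

### C.1 Features that detect deleted labels

**Lemma C.1.** *There are $\beta\asymp1/Q$ and vectors $Y_S$ and $E_z(S)$, $z\in S$, of norm at most $\sqrt2$, with $\sum_{z\in S}E_z(S)=0$ and $\langle E_z(S),Y_S\rangle=0$. For $z\in S\cap U$, the number $G=\beta j-\langle E_z(S),Y_U\rangle$ satisfies*
$$G\ge cj/Q\quad\text{if }j>0,\qquad G\ge c\,d^{1/4}/n\quad\text{if }j\le0.$$

*Proof.* For a scale $\ell\ge1$, let $\zeta=e^{-1/\ell}$. In $(\mathbb R^2)^{\otimes M}$, let $Y_S^\ell$ have factor $(1,0)$ at labels in $S$ and $(\zeta,\sqrt{1-\zeta^2})$ elsewhere. For $z\in S$, obtain $D_z$ from $Y^\ell_S$ by changing factor $z$ to $(0,1)$. The $D_z$ are orthonormal, and
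$$\langle D_z,Y_U^\ell\rangle=\mathbf 1_{z\notin U}\sqrt{1-\zeta^2}\,\zeta^{d-1}.$$
Set $E_z^\ell(S)=D_z-|S|^{-1}\sum_{x\in S}D_x$, which has norm at most one. For $z\in S\cap U$,
$$-\langle E_z^\ell(S),Y_U^\ell\rangle=\frac a{|S|}\sqrt{1-\zeta^2}\,\zeta^{d-1}.$$
This is nonnegative, vanishes for $U=S$, and is at least $ca/(n\sqrt\ell)$ when $\ell\ge d$.

For $b\in\{1,W\}$, take direct sums of both families over $\ell=2^ib$, $i\ge0$. Use coefficients whose squares are proportional to $2^{-i/4}$ and sum to one. Call the resulting negative inner product $\gamma_b$. For $U\ne S$, keeping only the first scale $\ell\ge d$ gives
$$\gamma_b\ge c_0\frac a{n\sqrt b}\min\{1,b/d\}^{3/4}.$$
Let $\beta=c_0/(8Q)$. If $d\le2W$, then $\gamma_W\ge2\beta a=\beta(d-j)$. If $d>2W$, then $a\ge d/4$ and $\gamma_W\ge2\beta W$. In both cases,
$$\gamma_W+\beta j\ge\beta\min\{d,W\}\ge\beta|j|.$$
If $j\le0$, then $a\ge d/2$, so $\gamma_1\ge c_0d^{1/4}/(2n)$. The direct sum of the two constructions has $G=\gamma_W+\beta j+\gamma_1$, as required. □

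### C.2 A wave that locates the sample size

Lemma C.1 leaves little margin against larger sets. The next curve needs no such margin after its first unit of time. Put
$$\Lambda=2+\tfrac13\log(Q/p),\qquad\ell(s)=e^{4(\Lambda-1-s)},\qquad0\le s\le\Lambda.$$
In $L^2(\mathbb R_+;\mathbb C)$, with its real inner product, define the rotating Cauchy wavelet
$$\varphi_m(s):\ \omega\mapsto\sqrt{\ell}\,\exp\big(-\ell\omega/2+\mathrm i(m\omega+2s)\big).$$
Under the probability density $|\varphi_m|^2$, the variable $\xi=\ell\omega$ is standard exponential, and $\varphi_m'=2(\xi-1+\mathrm i)\varphi_m$. Let $y=j/\ell$ and $k(y)=y^2/(1+y^2)$. From $\mathbb Ee^{\mathrm i\xi y}=(1-\mathrm iy)^{-1}$ and $\mathbb E\xi e^{\mathrm i\xi y}=(1-\mathrm iy)^{-2}$, we get
$$\langle\varphi_m,\varphi_m-\varphi_{m+j}\rangle=k(y),\qquad\langle\varphi_m',\varphi_m-\varphi_{m+j}\rangle=-\frac{2y(1-y)^2}{(1+y^2)^2}.\tag{C.1}$$
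The second quantity is nonpositive for every $j>0$. The bound $|e^{\mathrm i\xi y}-1|\le\min\{2,\xi|y|\}$ also gives $\|\varphi_m'-\varphi_{m+j}'\|^2\le Ck(y)$.

Fix a smooth nondecreasing $\chi$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Let $(e_S)$ be orthonormal vectors in a further orthogonal summand, and set
$$B(s)=\chi(s-\Lambda+1),\qquad A(s)=\chi(s)\sqrt{4-s/\Lambda-2B(s)^2},\qquad P_S=A\varphi_{|S|}\oplus Be_S.$$
Then $P_S(0)=0$. The norms of $P_S,P_S',P_S''$ are universally bounded, and $\|P_S'\|$ does not depend on $S$.

**Lemma C.2.** *For a small universal $c_1>0$ and $U\ne S$, the function*
$$\mathcal D(s)=\langle P_S',P_S-P_U\rangle+\frac{c_1}\Lambda\|P_S'-P_U'\|^2$$
*satisfies:*

1. *$\mathcal D\le C\min\{1,d/\ell\}$ always;*
2. *$\mathcal D\le Cj/\ell$ if $j>0$ and $s\le1$;*
3. *$\mathcal D\le0$ if $j>0$ and $s\ge1$.*

*Proof.* By (C.1),
$$\mathcal D\le-A^2\frac{2y(1-y)^2}{(1+y^2)^2}+AA'k(y)+BB'+\frac{c_1}\Lambda\big(Ck(y)+2B'^2\big).$$
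For $s\le\Lambda-1$ we have $B=B'=0$, and the right side is at most $C\min\{1,|y|\}$. For $s\ge\Lambda-1$ it is bounded, and $\ell\le1\le d$. This proves 1 and 2.

In case 3 the first term is nonpositive, and $AA'=-1/(2\Lambda)-2BB'$. Wherever $B'\ne0$, we have $y\ge1$ and hence $k(y)\ge1/2$. Therefore $\mathcal D\le(Cc_1-\frac12)k(y)/\Lambda\le0$. □

### C.3 Comparing different times

Convex interpolation also requires an inequality between different times. For a family of curves $\Xi$, define
$$\mathcal B[\Xi]=\langle\Xi_S'(s),\Xi_U(r)-\Xi_S(s)\rangle-\int_s^re^{s-u}\|\Xi_S'(u)\|^2du.$$
This quantity is additive over orthogonal sums. We add a curve $K$ in $L^2(\mathbb R)$ that does not depend on $S$. Let $K(0)=0$, and let $K'(s)$ be the function $x\mapsto e^{-(x-s)/2}\mathbf 1_{x\ge s}$. Then $\langle K'(s),K'(r)\rangle=e^{-|r-s|/2}$, so $\|K(s)\|^2\le4s$.

**Lemma C.3.** *For a large universal $\Gamma_1$, the curves $\Xi_S=\sqrt{\Gamma_1\Lambda}\,K\oplus P_S$ satisfy $\mathcal B[\Xi]\ge-\mathcal D(s)$ for all $S,U$ and $s,r\in[0,\Lambda]$. Here $\mathcal D=0$ when $U=S$.*

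*Proof.* Let $\delta=\min\{1,|r-s|\}$. We have $\mathcal B[K]=\int_0^{r-s}(e^{-|x|/2}-e^{-x})\,dx$. This equals $(1-e^{-(r-s)/2})^2$ for $r\ge s$, and it is at least $(r-s)^2/2$ for $r\le s$. Hence $\mathcal B[K]\ge\delta^2/7$.

Let $\varsigma=\|P_S'(s)-P_U'(s)\|^2\le C$. As a function of $r$, the quantity $\mathcal B[P]$ has value $\langle P_S',P_U-P_S\rangle$ and derivative $-\varsigma/2$ at $r=s$. Its second derivative is bounded for $|r-s|\le1$, and $\mathcal B[P]\ge-C$ for all $r$. Thus
$$\mathcal B[P]\ge\langle P_S',P_U-P_S\rangle-\varsigma\delta/2-C\delta^2.$$
Add $\Gamma_1\Lambda\delta^2/7$ and minimize over $\delta$. For large $\Gamma_1$, the terms involving $\delta$ total at least $-\varsigma^2/(\Gamma_1\Lambda)\ge-c_1\varsigma/\Lambda$. □

### C.4 Convex losses that generate the paths

Let $\rho=c_2\psi(p)$ for a small universal $c_2$. Put $\epsilon=\rho/16$ and $\tau=pe^{-\Lambda}/6$. Since $p^4\ge Q$, we have $\tau\ge1/(6e^2)$. Define
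$$x_S(s)=\rho\,\Xi_S(s)\oplus\epsilon Y_S,\qquad v_S(s)=\frac{\rho e^{-s}}\tau\,\Xi_S'(s)\,\mathbf 1_{s<\Lambda},\qquad\mathcal E(s)=\frac{\rho^2}\tau\int_s^\Lambda e^{-u}\|\Xi_S'(u)\|^2du.$$
The function $\mathcal E$ does not depend on $S$. We have $\|\Xi_S\|,\|\Xi_S'\|\le C\Lambda$ and $\rho\le Cc_2/\Lambda$. For small $c_2$, it follows that $\|x_S\|\le1$ and $\|v_S\|\le1/2$. The function
$$g_z(w)=\sup_{S\ni z,\ 0\le s\le\Lambda}\Big\{\mathcal E(s)+\epsilon\beta|S|+\langle E_z(S)-v_S(s),\,w-x_S(s)\rangle\Big\}$$
is therefore convex and 2-Lipschitz. Write $g_S=|S|^{-1}\sum_{z\in S}g_z$.

**Lemma C.4.** *If $c_2$ is small enough, then $-v_S(s)\in\partial g_S(x_S(s))$ for all $S$ and $s$.*

*Proof.* We show that, for $z\in U$, the piece indexed by $(U,r)$ attains the supremum at $x_U(r)$. Its slope is then a subgradient of $g_z$, and averaging over $z\in U$ cancels the vectors $E_z(U)$.

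At $x_U(r)$, the piece $(U,r)$ exceeds the piece $(S,\Lambda)$ by $\mathcal E(r)+\epsilon G\ge0$. For $s<\Lambda$, it exceeds the piece $(S,s)$ by
$$\epsilon G+\frac{\rho^2e^{-s}}\tau\,\mathcal B[\Xi]\ \ge\ \frac{\rho G}{16}-\frac{6e\rho^2\ell(s)^{1/4}}p\,\mathcal D(s).$$
This is nonnegative if $U=S$, and also if $j>0$ and $s\ge1$. Two cases remain.

- If $j\le0$, then $\mathcal D\le C(d/\ell)^{1/4}$. Since $\rho\le c_2p/n$, the subtracted term is at most $Cc_2\rho\,d^{1/4}/n$.
- If $j>0$ and $s\le1$, then $\ell^{3/4}\ge e^{3(\Lambda-2)}=Q/p$. Since $\rho\le c_2$, the subtracted term is at most $Cc_2\rho\,j/Q$.

In both cases, Lemma C.1 makes the difference nonnegative for small $c_2$. □

### C.5 The actual trajectory and its risk

For a convex $\lambda$-Lipschitz function $\phi$, let $\widetilde\phi(w)=\inf_y\{\phi(w-y)+L\|y\|^2/2\}$ be its Moreau envelope. It is convex, $\lambda$-Lipschitz and $L$-smooth, and $0\le\phi-\widetilde\phi\le\lambda^2/(2L)$. Put $\theta=p/q\le1$ and
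$$r_z(w)=\max\Big\{0,\max_{U\not\ni z}\langle e_U,w\rangle\Big\},\qquad f(\cdot,z)=\tfrac13\big(\widetilde{\theta g_z}+\widetilde{r_z}\big).$$
Restrict $f$ to a finite-dimensional subspace that contains every $e_U$ and a $(\theta/L)$-net of the compact set $\{x_S(s)\}$. Let $\Pi$ be the orthogonal projection onto this subspace. The resulting instance is convex, 1-Lipschitz and $L$-smooth, and it does not depend on $m$.

*Proof of Theorem 2.4.* Fix $m\in I$. With probability at least $3/4$ the labels are distinct. On this event, let $S$ be the set of labels and define
$$x(t)=x_S(s(t)),\qquad s(t)=\min\{\Lambda,\log(1+\theta t/(3\tau))\}.$$
Then $\dot x=\theta v_S/3$, and $s(t)=\Lambda$ for $t\ge q/2$.

Let $u$ be the actual flow from zero. For $z\in S$, the function $\widetilde{r_z}$ is nonnegative and vanishes at $\Pi x$. Consequently,
$$3F_m(\Pi x)\le\theta g_S(x)+2\theta^2/L,\qquad3F_m(u)\ge\theta g_S(u)-2\theta^2/L.$$
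Apply (A.1) to $u$ with comparator $\Pi x$, and apply Lemma C.4 to $x$:
$$\frac12\frac d{dt}\|u-x\|^2\le F_m(\Pi x)-F_m(u)+\frac\theta3\big(g_S(u)-g_S(x)\big)\le\frac{4\theta^2}{3L}.$$
Initially $\|u-x\|^2\le2\epsilon^2=\rho^2/128$. For $t\le3q$, the assumption on $L$ therefore gives
$$\|u-x\|^2\le\frac{\rho^2}{128}+\frac{8p^2}{qL}\le\frac{\rho^2}{64}.$$
By Lemma A.1, PGD stays within $\sqrt{2/L}\le\rho/8$ of $u$. Both learners thus stay within $\rho/4$ of $x$.

The component of $x(t)$ in $\operatorname{span}\{e_U\}$ is $\rho B e_S$, where $0\le B\le1$ and $B=1$ for $t\ge q/2$. At any horizon in $[q,3q]$, either output therefore has $\langle e_S,\widehat w\rangle\ge\rho/4$. Its component in that span has norm at most $2\rho$.

Remove this component to obtain a feasible point $w^\circ$, at which every $\widetilde{r_z}$ vanishes. Every unseen label has $\widetilde{r_z}(\widehat w)\ge\rho/4-1/(2L)\ge\rho/8$, and unseen labels have mass at least $3/4$. Along $\operatorname{span}\{e_U\}$, the slopes defining $g_z$ have norm at most $\rho\|B'\|_\infty/\tau\le C\rho$. The envelope inherits this Lipschitz bound. For small $c_2$,
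$$3\big(F(\widehat w)-F^*\big)\ge3\big(F(\widehat w)-F(w^\circ)\big)\ge\frac{3\rho}{32}-C\rho^2\ge\frac\rho{16}.$$
Excess risk is nonnegative off the event, so the theorem follows. □

### C.6 Proof of Theorem 2.1(b)

For $q<\sqrt n$ we have $\psi(q)\le1/q$. Use the one-dimensional loss $f(w)=-\gamma w$ with $\gamma=\min\{1,1/(2q)\}$. Every output is at most $1/2$, so its excess risk is at least $\gamma/2$.

For $q\ge\sqrt n$ we have $1/q\le C\psi(q)$. Apply Theorem 2.4 with $p=\min\{q,Q\}$, for which $\psi(p)\ge c\psi(q)$. Its condition on $L$ holds because
$$\frac{1+p^2/q}{\psi(p)^2}\le\frac{2n^2}p+2p\log^2(e+Q/p)\le Cn^{3/2}.\qquad\square$$

## D Fixed instances and ridge regularization

*Proof of Proposition 3.1.* Let $y_m$ be the ridge minimizer, and take $\lambda=1/q$ in Lemma A.2. Strong convexity and (A.4) give $\mathbb E\|y_{m+1}-y_m\|^2\le2q(v_{m+1}-v_m)$. The average over $m\in I$ telescopes and is at most $2q/Q$. The argument for (A.5) gives $R_m^{\rm ridge}\le1/(2q)+\mathbb E\|y_{m+1}-y_m\|$. Cauchy–Schwarz completes the proof. □

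*Proof of Theorem 3.2.* Changing $q$ to $q'\in[q,(1+\varepsilon)q]$ moves the flow endpoint by at most $2\varepsilon$, by (A.2). It moves the ridge minimizer by at most $\varepsilon$, as follows by adding the two optimality conditions.

(a) Fix $\varepsilon\in(0,1)$. Partition $[n,2n)$ into the intervals on which $q_m\in[q,(1+\varepsilon)q)$, where $q$ ranges over powers of $1+\varepsilon$. On an interval of length at least $e^{2/\varepsilon}(q/n)^2$, Theorem 2.1(a) bounds the average risk by $C(\varepsilon+1/q)$. The other intervals have total length at most $C_\varepsilon(q_{2n}/n)^2=o(n)$. Hence the average of $R_m(q_m)$ over $[n,2n)$ tends to zero, and so do the Cesàro means. For a bounded nonnegative sequence, this implies convergence to zero along a set of density one.

(b) Put $\delta=(3-2\alpha)/4$, and partition $[n,2n)$ into intervals of length of order $n^{1-\delta}$. On each interval, $m^\alpha$ varies by a factor $1+O(n^{-\delta})$, and $Q/q\ge cn^{3\delta/2}$. Theorem 2.1(a) and Proposition 3.1 give the two bounds.

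(c) For $k\ge1$, let $f_k$ be the instance of Theorem 2.4 with $n=W=p=2^k$ and $q=2^{k\alpha}$, normalized to vanish at zero. Let $h_k=f_k+\operatorname{dist}(\cdot,\mathbb B)$. Along the constrained flow of an empirical risk of $f_k$, the normal force has norm at most one. It is therefore a subgradient of the distance function, and the same path is the unconstrained flow for $h_k$.

On the Hilbert sum of these spaces, take independent labels $z=(z_k)_{k\ge1}$ and set
$$f(w,z)=\sum_{k\ge1}s_k^2\,h_k(w_k/s_k,z_k),\qquad s_k=\frac1{4k}.$$
This loss is convex, with Lipschitz constant at most $2(\sum_ks_k^2)^{1/2}<1$. Block $k$ of its flow is $s_k$ times the flow for $f_k$, and the whole path stays inside $\mathbb B$. Replacing block $k$ by $s_k$ times a population minimizer for $f_k$ keeps the point feasible. The total excess risk is thus at least $s_k^2$ times the excess risk for $f_k$.

If $2^k\le m<2^{k+1}$, then $m^\alpha\in[2^{k\alpha},3\cdot2^{k\alpha}]$. Theorem 2.4 gives $R_m(m^\alpha)\ge c\,s_k^2/k\ge c/\log^3m$. □
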